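# Sequence Length or Weight Norm: Nearly Tight Adversarial Rademacher Complexity of ReLU Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial generalization bounds of Jiang et al. for Vision Transformers (ViTs) grow with both the sequence length $m$ and the weight norm $B$. We determine how far the two dependences can be reduced together. We consider ReLU ViTs of depth $L$, with token dimension and width $d$, under the unit-margin ramp loss and $\ell_\infty$ attacks of budget $0<\epsilon\le 1/8$. The norm bound $B$ is at least a fixed polynomial in $mdL/\epsilon$. Up to a factor logarithmic in $m,d,L$ and doubly logarithmic in $B,n$, the worst-case adversarial Rademacher complexity on $n$ examples is $\min\{1,\sqrt{N/n}\}$. Here $N=d^2\min\{m+d,\log B\}$ for one layer ($d\ge7$), and $N=L^2d^2\min\{md,\log B\}$ for every $L\ge2$ ($d\gtrsim\log m$). Without attacks, the upper bound holds with $N=L^2d^2$. Thus a clean bound can be nearly free of both $m$ and $B$, while an adversarial bound must pay for one of them. For the adversarial zero-one loss, uniform convergence needs $\Omega(d^2(m+d))$ examples even for one layer with weight norms at most one.

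## 1 Introduction

ViTs process an image as a sequence of patch tokens [Dosovitskiy *et al.*, 2021]. Their attention and feed-forward weights are shared by all tokens, so a longer sequence does not enlarge these weights. Clean generalization bounds reflect this: they are logarithmic in the sequence length [Edelman *et al.*, 2022; Yang *et al.*, 2026] or independent of it [Trauger and Tewari, 2024].

An adversary, however, gains new variables with every token. Jiang et al. study this setting through a surrogate loss. Their bounds are polynomial in the sequence length $m$ and in the weight norms, with a factor $m^{3/2}$ already for one layer. Their experiments show a gap between adversarial training and test accuracy that grows with $m$. Upper bounds alone cannot tell whether these dependences are necessary.

We answer this question for their architecture, with ReLU activation and width $d$. Unless stated otherwise, the results assume $0<\epsilon\le1/8$ and $B\ge(mdL/\epsilon)^C$, with $d\ge7$ for one layer and $d\ge C\log m$ for more. Our contributions are as follows.

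- For one layer, uniform convergence of the adversarial ramp loss takes $d^2\min\{m+d,\log B\}$ examples, up to a logarithmic factor. In the lower bound, softmax gives the adversary two equally good moves per token, and the choice of moves reads one binary digit of a weight per token. The upper bound uses a structural fact: clipped rank-two attacks are nearly optimal.
- For every depth $L\ge2$, the answer is $L^2d^2\min\{md,\log B\}$, again up to a logarithmic factor. A second layer changes the cost of the attack from $m+d$ to $md$.
- For the accuracy gap measured by Jiang et al., a linear dependence on $m$ is unavoidable in the worst case. This holds for one layer with weight norms at most one.

| Reference | Adversarial setting | Dependence of the bound on $m$ and $B$ | Lower bound |
|---|---|---|---|
| [Trauger and Tewari, 2024] | No | $B^{O(L)}$, none on $m$ | No |
| [Yang *et al.*, 2026] (VC dimension) | No | $\sqrt{\log m}$, none on $B$ | Yes |
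| [Jiang *et al.*] | Yes | polynomial in both at fixed depth | No |
| Theorem 4.3 ($L=1$) | Yes | $\sqrt{\min\lbrace m+d,\log B\rbrace}$ | Yes |
| Theorem 4.7 ($L\ge2$) | Yes | $\sqrt{\min\lbrace md,\log B\rbrace}$ | Yes |

Table 1: Generalization bounds for Transformers. Models and losses differ between rows. The last two rows omit a logarithmic factor.

## 2 Related Work

### 2.1 Complexity of Adversarial Losses

Cullina et al. [2018] and Montasser et al. [2019] showed, using specially designed classes, that an attack can increase VC dimension without limit. Yin et al. [2019] proved dimension-dependent lower bounds for linear classifiers and neural networks. Upper bounds have been obtained by counting or covering the perturbations [Attias *et al.*, 2022; Mustafa *et al.*, 2022] and by covering the weights [Xiao *et al.*, 2022]. The $\log B$ branch of our upper bounds is this standard weight-covering argument. We show that it is tight until $\log B$ reaches $m+d$ or $md$, after which the complexity essentially stops growing.

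### 2.2 Capacity of Transformers and ReLU Networks

The closest clean result is due to Yang et al. [2026]. They characterize the VC dimension of their Transformer model with $P$ parameters, obtaining a sequence-length term of order $PL\log m$. Dooley et al. [2026] study the clean VC dimension of real-valued Transformers as a function of input length. We know of no earlier matching bounds for the adversarial loss of a Transformer.

Several of our tools are borrowed. Storing labels in the digits of weights is the bit-extraction method [Bartlett *et al.*, 1998; 2019]. Iterated folding appears in [Telgarsky, 2016], and ReLU gadgets that force Boolean values appear in hardness proofs for verification [Katz *et al.*, 2017]. Our upper bounds combine rational approximation of networks [Telgarsky, 2017] with algebraic counting in the manner of Goldberg and Jerrum [1995].

## 3 Problem Formulation

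**Notations.** We write $[r]=\{1,\dots,r\}$ and $\sigma(t)=\max\{t,0\}$. The map $\operatorname{clip}$ truncates each entry to $[-1,1]$, and $\Pi$ projects each row onto the Euclidean unit ball. For matrices, $\|\cdot\|_2$ is the spectral norm. The letters $c,C$ denote positive absolute constants.

**Preliminaries.** An example is a pair $(\mathbf X,y)\in[-1,1]^{m\times d}\times\{\pm1\}$, where the rows of $\mathbf X$ are tokens. The single-layer class $\mathcal F_1$ consists of the functions

$$f(\mathbf X)=\mathbf w^T\sigma\big(\mathbf W_V^T\mathbf X^T\operatorname{softmax}(\mathbf X\mathbf q)\big),\qquad \|\mathbf q\|_2,\ \|\mathbf W_V\|_2,\ \|\mathbf w\|_2\le B,$$

with $\mathbf W_V\in\mathbb R^{d\times d}$. This is the single-layer model of Jiang et al., with $\mathbf q=\mathbf W_{QK}\mathbf x_{[\mathrm{cls}]}$ and with $\mathbf W_C$ absorbed into $\mathbf w$.

For $L\ge2$, a function in $\mathcal F_L$ applies $L$ of their blocks,

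$$\mathbf Z\mapsto\Pi\Big(\sigma\big(\Pi(\sigma(\operatorname{softmax}(\mathbf Z\mathbf W_{QK}\mathbf Z^T)\,\mathbf Z\mathbf W_V))\big)\mathbf W_C\Big),$$

and returns the inner product of the first row with $\mathbf w$. Each block has its own $d\times d$ matrices. All matrices and $\mathbf w$ have norm at most $B$. For every $L\geq1$ there are $P=\Theta(Ld^2)$ parameters. Since we take $B\ge d$, using other standard matrix norms changes only constants.

The adversarial margin is

$$\underline f(\mathbf X,y)=\min_{\mathbf U\in[-1,1]^{m\times d}}y\,f(\mathbf X+\epsilon\mathbf U).$$

The adversarial loss is $\ell(\underline f)$, where $\ell(t)=\min\{1,\sigma(1-t)\}$ is the ramp loss with margin one. Any other margin amounts to rescaling $\mathbf w$.

**Definition 3.1.** *The worst-case adversarial Rademacher complexity is*

$$\mathfrak R_n^\epsilon(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varsigma_i\,\ell(\underline f(z_i)),$$

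*where the $z_i$ are examples and the $\varsigma_i$ are independent uniform signs. The class* robustly shatters *$z_1,\dots,z_N$ if, for each $\xi\in\{0,1\}^N$, some $f\in\mathcal F$ has $\underline f(z_i)\ge1$ when $\xi_i=1$ and $\underline f(z_i)<0$ when $\xi_i=0$.*

With probability at least $1-\delta$, every $f\in\mathcal F$ has adversarial generalization gap $O(\mathfrak R_n^\epsilon(\mathcal F)+\sqrt{\log(2/\delta)/n})$ [Yin *et al.*, 2019]. Shattering gives lower bounds.

**Lemma 3.2.** *Suppose $\mathcal F$ robustly shatters $N$ examples. Then $\mathfrak R_n^\epsilon(\mathcal F)\ge\frac14\min\{1,\sqrt{N/n}\}$. Under the uniform distribution on these examples, every sample of size $n\le N/2$ admits an $f\in\mathcal F$ with zero adversarial training loss and adversarial test error at least $1/2$.*

The proof is in Appendix A.

## 4 Main Results

Both theorems assume

$$m\ge2,\qquad 0<\epsilon\le\tfrac18,\qquad B\ge(mdL/\epsilon)^{C}\tag{1}$$

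for a sufficiently large absolute constant $C$. We write

$$\lambda=\log\big(mdL\log(Bn)\big).$$

### 4.1 Nearly Tight Bounds for Single-Layer ViTs

The adversary controls $md$ numbers. Against one layer, $2(m+d)$ numbers suffice to describe a nearly optimal attack.

**Lemma 4.1.** *Let $B\ge1$, $\epsilon\le1$, $\eta>0$ and $\Gamma=5md^{3/2}B^3/\eta$. For every $f\in\mathcal F_1$ and every example $(\mathbf X,y)$, there are $\mathbf u_1,\mathbf u_2\in[-1,1]^m$ and $\mathbf v_1,\mathbf v_2\in[-1,1]^d$ such that*

$$\mathbf U=\operatorname{clip}\big(\Gamma(\mathbf u_1\mathbf v_1^T+\mathbf u_2\mathbf v_2^T)\big)\tag{2}$$

*satisfies $yf(\mathbf X+\epsilon\mathbf U)\le\underline f(\mathbf X,y)+\eta$.*

**Remark 4.2.** The proofs for this subsection are in Appendix B. Lemma 4.1 holds because an attack matters only through the $m$ attention scores and the $d$ coordinates of the pooled token.

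**Theorem 4.3.** *Assume (1) with $L=1$, and let $d\ge7$. Put $N_1=d^2\min\{m+d,\log B\}$. Then $\mathcal F_1$ robustly shatters at least $cN_1$ examples, and for every $n\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{N_1}{n}}\Big\}\le\mathfrak R_n^\epsilon(\mathcal F_1)\le C\sqrt{\frac{N_1\lambda}{n}}.$$

*Without attacks, $\mathfrak R_n^0(\mathcal F_1)\le C\sqrt{d^2\lambda/n}$.*

**Remark 4.4.** The factor $m$ comes from the inequality

$$\omega^{-t}\big(1+(\omega-1)t\big)\ge1\qquad(\omega>1,\ 0\le t\le1),$$

in which equality holds only at $t=0$ and $t=1$. The two factors are a token's unnormalized attention weight and its value under a perturbation $t$. An adversary who minimizes their product has two optimal moves. With $m-1$ such tokens there are $2^{m-1}$ optimal attacks, and another pooled coordinate ranges over the corresponding subset sums. The hidden layer compares this sum with a weight.

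In the construction, large norms serve only to produce a unit margin. They can therefore be dropped for the zero-one loss.

**Corollary 4.5.** *Let $m\ge2$, $d\ge7$, $0<\epsilon\le1/8$ and $B=1$. There is a distribution such that every sample of size $n\le cd^2(m+d)$ admits an $f\in\mathcal F_1$ with adversarial training accuracy $1$, clean test accuracy $1$, and adversarial test accuracy at most $1/2$.*

**Remark 4.6.** The $\Omega(d^2m)$ part uses one fixed $\mathbf q$. With $\mathbf q$ fixed, the model is a one-hidden-layer network on a fixed feature vector. Its clean VC dimension is then $O(d^2\log d)$ for all $m$ [Bartlett *et al.*, 2019], so the growth in $m$ is caused entirely by the attack. It already occurs at $d=7$, where the model has 63 parameters.

### 4.2 Nearly Tight Bounds for Multi-Layer ViTs

With two layers, the network can apply a nonlinear map to each token before pooling. It can then check one digit in each of $\Omega(md)$ attacked coordinates. With $L$ layers, it can check $\Omega(L)$ digits in each.

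**Theorem 4.7.** *Assume (1), and let $L\ge2$ and $d\ge C\log m$. Put $N_L=L^2d^2\min\{md,\log B\}$. Then $\mathcal F_L$ robustly shatters at least $cN_L$ examples, and for every $n\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{N_L}{n}}\Big\}\le\mathfrak R_n^\epsilon(\mathcal F_L)\le C\sqrt{\frac{N_L\lambda}{n}}.$$

*Without attacks, $\mathfrak R_n^0(\mathcal F_L)\le C\sqrt{L^2d^2\lambda/n}$.*

**Remark 4.8.** The proof is in Appendix C. In the range (1), the theorems settle how far bounds such as those of Jiang et al. can be improved. One can remove $m$ and keep $\sqrt{\log B}$. One can instead reduce the dependence on $B$ to $\sqrt{\log\log B}$ and keep $\sqrt m$. No bound can improve on the better of these by more than $O(\sqrt\lambda)$.

**Remark 4.9.** For the ramp loss, linear growth of $N_1$ or $N_L$ in $m$ requires norms exponential in $m$. The upper bounds show that this is unavoidable. The theorems do not cover norms below the threshold in (1). Also, the lower bounds concern uniform convergence and the worst empirical minimizer, rather than every learning algorithm. Improper learners can achieve robust sample complexity linear in the clean VC dimension [Montasser, 2026].

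## 5 Conclusions

For ReLU ViTs in the range (1), under the stated conditions on $d$, we determined the adversarial Rademacher complexity up to a logarithmic factor, jointly in depth, dimension, sequence length and weight norm. Weight sharing protects clean generalization from long sequences. Under attack, each token can expose further digits of the shared weights, until the norm bound limits the precision at which they can be read. It remains open whether every learner that outputs a ViT of the same size must pay this cost.

## References

[Attias *et al.*, 2022] I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. *JMLR*, 23, 2022.

[Bartlett *et al.*, 1998] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[Bartlett *et al.*, 2019] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

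[Cullina *et al.*, 2018] D. Cullina, A. N. Bhagoji, and P. Mittal. PAC-learning in the presence of adversaries. In *NeurIPS*, 2018.

[Dooley *et al.*, 2026] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

[Dosovitskiy *et al.*, 2021] A. Dosovitskiy et al. An image is worth 16x16 words: Transformers for image recognition at scale. In *ICLR*, 2021.

[Dudley, 1967] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis*, 1, 1967.

[Edelman *et al.*, 2022] B. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. In *ICML*, 2022.

[Goldberg and Jerrum, 1995] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

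[Haussler, 1995] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 69, 1995.

[Heintz, 1983] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

[Jiang *et al.*] Z. Jiang, C. Cao, H. Li, H. Chen, and R. Lan. Generalization analysis for adversarial Vision Transformers.

[Katz *et al.*, 2017] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In *CAV*, 2017.

[Milnor, 1964] J. Milnor. On the Betti numbers of real varieties. *Proc. AMS*, 15, 1964.

[Montasser, 2026] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

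[Mustafa *et al.*, 2022] W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. In *ICML*, 2022.

[Newman, 1964] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[Telgarsky, 2017] M. Telgarsky. Neural networks and rational functions. In *ICML*, 2017.

[Trauger and Tewari, 2024] J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. In *AISTATS*, 2024.

[Xiao *et al.*, 2022] J. Xiao, Y. Fan, R. Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.

[Yang *et al.*, 2026] C. Yang, N. Srebro, and Z. Li. Tight sample complexity of transformers. arXiv:2606.09731, 2026.

[Yin *et al.*, 2019] D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. In *ICML*, 2019.

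## Appendix A: Auxiliary Results

### A.1 Tools for the Upper Bounds

Let $\theta\in\mathbb R^P$ collect the parameters. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\sigma$ and $\Pi$ are $1$-Lipschitz. If all input and weight entries are bounded by $M\ge mdL$, each block is therefore $M^{O(1)}$-Lipschitz in its input and weights. The whole network is $M^{O(L)}$-Lipschitz.

Taking a minimum over attacks preserves the Lipschitz constant in $\theta$. Under (1), the loss class thus has a uniform $t$-cover of size $(B^{O(L)}/t)^P$ for $0<t\le1$. The entropy integral [Dudley, 1967] gives

$$\mathfrak R_n^\epsilon(\mathcal F_L)\le C\sqrt{PL\log B/n}.\tag{3}$$

The other branch of the upper bound needs two lemmas.

**Lemma A.1.** *Let $M\ge\max\{mdL,3\}$. Let $F(\theta,\mathbf X,u)=f_\theta(\mathbf X+\epsilon\mathbf U)$, where either $u=\mathbf U$, or $\mathbf U$ is given by (2) with $\Gamma\le M$ and $u=(\mathbf u_1,\mathbf u_2,\mathbf v_1,\mathbf v_2)$. Consider the domain where $\|\theta\|_2\le M$ and the entries of $\mathbf X,u$ lie in $[-1,1]$. On this domain, $F$ is within $1/M$ of a quotient of polynomials of degree $(mdL\log M)^{O(L)}$ whose denominator does not vanish.*

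*Proof.* Define

$$\operatorname{ex}(t)=\exp(\tau\operatorname{clip}(t/\tau)),\qquad J(t)=\max\{1,t\}^{-1/2}.$$

Then $\Pi(\mathbf z)=\mathbf zJ(\|\mathbf z\|_2^2)$. Replace each softmax weight $p_j=1/\sum_ke^{s_k-s_j}$ by

$$\hat p_j=J\Big(\sum_k\operatorname{ex}(s_k-s_j)\Big)^2.$$

If some $s_k-s_j>\tau$, both weights are at most $e^{-\tau}$. Otherwise their reciprocals are at least $1$ and differ by at most $me^{-\tau}$. In both cases $|p_j-\hat p_j|\le me^{-\tau}$. By the Lipschitz estimate above, some $\tau=O(L\log M)$ makes the output error at most $1/(2M)$.

The modified function is a circuit of depth $O(L)$. Its gates are signed sums of $O(md)$ terms, binary products, and the unary functions $\sigma,\operatorname{ex},J$. For some $H=M^{O(L)}$, all gate values lie in $[-H,H]$, and all gates are $O(H)$-Lipschitz on arguments in $[-2H,2H]$. By induction on depth, it suffices to approximate each unary gate on that interval within $H^{-C'L}$, for a large absolute constant $C'$.

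Newman [1964] gives, for each $k\ge5$, an even rational function of degree at most $k+1$ within $3e^{-\sqrt k}$ of $|x|$ on $[-1,1]$. After rescaling, it approximates $\sigma$, clipping and the maximum with $1$. As a rational function of $x^2$, it also approximates the square root. We approximate the exponential on $[-\tau-1,\tau+1]$ by its Taylor polynomial. Composing these gives pole-free approximations of all three unary gates, with the required accuracy and degree $(L\log M)^{O(1)}$.

Each circuit level multiplies the degree by at most $(mdL\log M)^{O(1)}$. Clearing denominators introduces no zeros on the domain. ∎

**Lemma A.2.** *Let $\Theta\subset\mathbb R^P$ be a closed ball, $K\ge0$ and $\Delta\ge2$. For each example $z$, let $R_z=A_z/A'_z$ be a quotient of real polynomials of degree at most $\Delta$, with $A'_z\ne0$ on $\Theta\times[-1,1]^K$. Put $\phi_z(\theta)=\min_{u\in[-1,1]^K}R_z(\theta,u)$. Then the class $\{z\mapsto\phi_z(\theta):\theta\in\Theta\}$ has pseudo-dimension $O\big(P((K+1)\log\Delta+\log P)\big)$.*

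*Proof.* We use three facts about complex affine varieties [Heintz, 1983].

- The degrees of the irreducible components of the zero set of $k$ polynomials of degree at most $\delta$ sum to at most $\delta^k$.
- The closure of a linear projection of an irreducible variety has no larger degree.
- A proper irreducible subvariety lies in a hypersurface of no larger degree.

Fix $z$ and a face of the cube with $k$ free coordinates $u$, and substitute the other coordinates. Consider the complex solutions $(\theta,t,u)$ of

$$A_z-tA'_z=0,\qquad\nabla_u(A_z-tA'_z)=0.$$

Where $A'_z\ne0$, these equations say that $t$ is a critical value of $R_z(\theta,\cdot)$ restricted to the face. For fixed $\theta$ there are finitely many critical values, since a rational function is constant on each component of its critical locus. Hence each component not contained in $\{A'_z=0\}$ projects to a set of dimension at most $P$ in $(\theta,t)$-space.

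Enclose each such projection in a hypersurface. Multiply the defining polynomials over all these components and all $3^K$ faces. This gives a nonzero polynomial $S_z(\theta,t)$ of degree at most $\Delta'=3^K(\Delta+1)^{K+1}$. A minimizer is critical on the face whose relative interior contains it, so $S_z(\theta,\phi_z(\theta))=0$ on $\Theta$. Taking the real or imaginary part, we may assume $S_z$ is real.

Suppose $z_1,\dots,z_N$ are pseudo-shattered at thresholds $t_i$. Move the thresholds slightly so that all inequalities are strict and no $S_{z_i}(\cdot,t_i)$ vanishes identically. Let $S$ be the product of these polynomials and the quadratic defining $\partial\Theta$. The functions $\phi_{z_i}$ are continuous, so all $2^N$ witnesses can be moved into $\Theta\cap\{S\ne0\}$. The signs of $\phi_{z_i}-t_i$ are constant on each component of this set.

A real algebraic set in $\mathbb R^k$ defined in degree $\delta$ has at most $\delta(2\delta-1)^{k-1}$ components [Milnor, 1964]. Applied to $\{(\theta,x):xS(\theta)=1\}$, this gives $2^N\le(2N\Delta'+6)^{P+1}$. Hence $N=O(P\log(P\Delta'))$. ∎

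A $[0,1]$-valued class of pseudo-dimension $V\ge1$ has Rademacher complexity $O(\sqrt{V/n})$ [Haussler, 1995; Dudley, 1967]. Composition with the monotone function $\ell$ does not increase pseudo-dimension.

Now suppose that $\underline f_\theta(\mathbf X,y)$ is always within $1/n$ of $\min_{u\in[-1,1]^K}yF(\theta,\mathbf X,u)$, with $F$ as in Lemma A.1 and $M=(Bn)^{O(1)}$. Taking $M$ large enough, the two approximations cost at most $2/n$. The two lemmas give

$$\mathfrak R_n^\epsilon(\mathcal F_L)\le C\sqrt{PL(K+1)\lambda/n}.\tag{4}$$

For the clean loss we fix $\mathbf U=0$, and (4) holds with $K=0$.

### A.2 Tools for the Lower Bounds

*Proof of Lemma 3.2.* Every binary loss pattern occurs on the shattered examples. If $n\le N$, choosing $n$ of them gives complexity $1/2$. Otherwise, repeat each example at least $\lfloor n/N\rfloor$ times. By Khintchine's inequality, a sum of $k$ signs has expected positive part at least $\sqrt{k/8}$. The complexity is thus at least $(N/n)\sqrt{\lfloor n/N\rfloor/8}\ge\frac14\sqrt{N/n}$. For the last claim, take $\xi_i=1$ exactly on the sampled examples. ∎

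In the constructions, all labels are $+1$, and unused coordinates receive zero weights. The symbol $\operatorname{poly}$ denotes a quantity bounded by a fixed power of $mdL/\epsilon$. This power does not depend on the constant in (1).

**Normalized coordinates.** A coordinate has *nominal value* $x\in[-3,3]$ if its clean entry is $2\epsilon(x+\frac12)$, which lies in $[-1,1]$. After an attack and division by $2\epsilon$, it equals $x+\zeta$, where the adversary chooses the *offset* $\zeta\in[0,1]$. We absorb the division into the first $\mathbf W_V$. The clean input has all offsets equal to $1/2$.

**Exact penalties.** Let $\mathcal H$ be a nonempty compact set of offset vectors, called *honest*, and let $\operatorname{dist}$ be the $\ell_1$ distance to $\mathcal H$. Suppose $g$ is $\Lambda$-Lipschitz in $\ell_1$. Suppose also that $\pi=0$ on $\mathcal H$ and $\pi\ge\nu\operatorname{dist}$ everywhere, with $\nu>0$. Then $g+(\Lambda+4)\pi/\nu$ agrees with $g$ on $\mathcal H$. Comparing with a nearest honest point gives

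$$g+\frac{\Lambda+4}{\nu}\,\pi\ \ge\ \min_{\mathcal H}g+4\operatorname{dist}.\tag{5}$$

**Table lookup.** For $\mathbf T\in[0,1]^{r\times r}$ and $\alpha,\beta\in\mathbb R^r$, define a sum of $2r$ bias-free ReLU units:

$$g_{\mathbf T}(u,\alpha,\beta,\kappa)=\sum_{a=1}^r\sum_{\pm}\sigma\Big(\pm\Big(u-\sum_bT_{ab}\beta_b\Big)-\sum_{a'\ne a}\alpha_{a'}-\kappa\Big).$$

For $u\in[0,1]$, $p>0$ and standard basis vectors $\mathbf e_a,\mathbf e_b$,

$$g_{\mathbf T}(pu,p\mathbf e_a,p\mathbf e_b,\kappa)=\begin{cases}p\,|u-T_{ab}|&\text{if }\kappa=0,\\0&\text{if }\kappa\ge p.\end{cases}\tag{6}$$

Indeed, $u$ differs from every table entry by at most $1$, so any unit from which at least $p$ is subtracted is inactive.

## Appendix B: Proofs for Single-Layer ViTs

### B.1 Proof of Lemma 4.1 and the Upper Bounds

Let $\mathbf U^*$ be an optimal attack and $\mathbf p$ its attention vector. Define $\mathcal A(\mathbf U)=(\mathbf U\mathbf q,\mathbf U^T\mathbf p)$, and put $\delta=\eta/(5\sqrt dB^2)$. Let $\mathbf U$ minimize

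$$\|\mathbf U\|_F^2+\frac{md}{\delta^2}\|\mathcal A(\mathbf U-\mathbf U^*)\|_2^2$$

over $[-1,1]^{m\times d}$. Comparison with $\mathbf U^*$ gives $\|\mathcal A(\mathbf U-\mathbf U^*)\|_2\le\delta$.

Set $(\mathbf a,\mathbf b)=-md\,\delta^{-2}\mathcal A(\mathbf U-\mathbf U^*)$, a vector of norm at most $md/\delta$. The minimizer is a fixed point of the projected gradient step of length $1/2$. This says that

$$\mathbf U=\operatorname{clip}(\mathbf a\mathbf q^T+\mathbf p\mathbf b^T),$$

which has the form (2) with $\Gamma=Bmd/\delta$.

The scores under the two attacks differ by at most $\delta$. Hence the new attention vector $\mathbf p'$ satisfies $\|\mathbf p'-\mathbf p\|_1\le2\delta$. The pooled tokens differ by

$$(\mathbf X+\epsilon\mathbf U)^T(\mathbf p'-\mathbf p)+\epsilon(\mathbf U-\mathbf U^*)^T\mathbf p,$$

whose entries are at most $5\delta$ in absolute value. The outputs therefore differ by at most $5\delta\sqrt dB^2=\eta$. ∎

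Taking $\eta=1/n$ gives (4) with $K=2(m+d)$. Together with (3) and the case $K=0$, this proves the upper bounds of Theorem 4.3.

### B.2 One Digit per Token

Put $r=\lfloor d/7\rfloor$ and $Q=\min\{m-1,\lfloor\frac12\log_2B\rfloor\}$. We shatter $r^2Q$ examples indexed by $(a,b,k)\in[r]^2\times[Q]$. A pattern $\xi$ is stored as

$$T_{ab}=\sum_{j=1}^Q\xi_{abj}2^{-j}.\tag{7}$$

**Examples.** Number the tokens $0,\dots,m-1$. Each has a score coordinate, a value coordinate, address coordinates $\alpha,\beta\in\mathbb R^r$ and a slack coordinate. In example $(a,b,k)$ the nominal values are as follows.

- Every score is $0$.
- Token $j\ge1$ has zero address. Its value is $-2^{-j}$ if $j\in[Q]\setminus\{k\}$, and $0$ otherwise.
- Token $0$ has address $(\mathbf e_a,\mathbf e_b)$ and value $\sum_{j\in[Q]\setminus\{k\}}2^{-j}$.

Let $\omega=e^{2\epsilon}$, and define the linear form

$$\pi(\mathbf x)=(\omega-1)\Big(\frac m\epsilon\,x_{\rm slack}+\sum_{i\ne{\rm slack}}x_i\Big)$$

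on these $2r+3$ coordinates. Choose the nominal slacks so that $\pi$ has nominal value $1$ on tokens $j\ge1$ and $-(m-1)$ on token $0$. The slacks lie in $[-1,1]$ because $\omega-1\ge2\epsilon$.

**Attention.** Let $\mathbf q$ be minus the unit vector of the score coordinate. If token $j$ has score offset $t_j$, its attention weight is $\omega^{-t_j}/Z$, where $Z\le m$. Let $\mathbf z$ be the pooled token, and let $Y$ be the sum of the non-score offsets of all tokens. Call an attack honest if $t_0=Y=0$ and $t_j\in\{0,1\}$ for $j\ge1$.

Write $\psi(t)=\omega^{-t}(1+(\omega-1)t)-1$. Expanding the pooled value of $\pi$ gives

$$Z\pi(\mathbf z)\ge\sum_{j\ge1}\psi(t_j)+(m-1)(1-\omega^{-t_0})+(1-\omega^{-1})(t_0+Y).$$

Both sides vanish on honest attacks. Since $(\omega^t)''\ge4\epsilon^2$ on $[0,1]$, we have $1+(\omega-1)t-\omega^t\ge2\epsilon^2t(1-t)$. Thus $\psi(t)\ge\frac{\epsilon^2}2\min\{t,1-t\}$. Also $1-\omega^{-1}\ge\epsilon$. It follows that

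$$\pi(\mathbf z)\ge\frac{\epsilon^2}{2m}\operatorname{dist}.\tag{8}$$

In particular, $\pi(\mathbf z)=\sigma(\pi(\mathbf z))$ is one hidden unit.

**Reading a digit.** On an honest attack, put $p=1/Z\in[1/m,1]$. The pooled address is $(p\mathbf e_a,p\mathbf e_b)$, and the pooled value is

$$z_{\rm val}=p(1-\omega^{-1})\sum_{j\in[Q]\setminus\{k\}}t_j2^{-j}.$$

Define

$$g=m2^{Q+1}g_{\mathbf T}\Big(\frac{z_{\rm val}}{1-\omega^{-1}},\mathbf z_\alpha,\mathbf z_\beta,0\Big)-\sigma(\mathbf 1^T\mathbf z_\alpha).$$

By (6), on honest attacks,

$$g=pm2^{Q+1}\Big|\sum_{j\in[Q]\setminus\{k\}}t_j2^{-j}-T_{ab}\Big|-p.$$

If $\xi_{abk}=0$, the choice $t_j=\xi_{abj}$ shows that $\min_{\mathcal H}g\in[-1,0)$. If $\xi_{abk}=1$, the absolute value is always at least $2^{-Q}$, so $\min_{\mathcal H}g\ge1$.

The function $g$ is $2^Q\operatorname{poly}$-Lipschitz in the offsets. Let $f$ be its penalized version from (5), using (8). Then $\underline f=\min_{\mathcal H}g$, so $f$ realizes $\xi$. It has $2r+2\le d$ hidden units. Its weight norms are at most $2^Q\operatorname{poly}\le\sqrt B\operatorname{poly}\le B$.

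### B.3 One Digit per Coordinate

Keep $r$ and (7), but now take $Q=\min\{r,\lfloor\frac12\log_2B\rfloor\}$. Set $\mathbf q=0$ and make all tokens equal. The pooled token then ranges over exactly the attack box of one token, so we work with its offsets.

Example $(a,b,k)$ has $Q$ coordinates $t_j$ of nominal value $0$. Its other coordinates have nominal values $\mu=\mathbf e_k\in\mathbb R^Q$, $\alpha=\mathbf e_a$, $\beta=\mathbf e_b$ and slack $-3$. An attack is honest if the offsets of these other coordinates vanish. The sum $\pi$ of these coordinates equals $\operatorname{dist}$.

With $o=\mathbf 1^T\alpha$, let

$$g'=g_{\mathbf T}\Big(\sum_j2^{-j}t_j,\alpha,\beta,0\Big)+\sum_j\big[\sigma(t_j)-\sigma(2t_j-o)+\sigma(t_j+\mu_j-o)\big].$$

On honest attacks,

$$g'=\Big|\sum_j2^{-j}t_j-T_{ab}\Big|+\sum_j\min\{t_j,1-t_j\}+t_k.$$

If $\xi_{abk}=0$, the minimum is $0$. If $\xi_{abk}=1$, then $g'\ge2^{-Q}$. This is immediate when $t_k\ge1/2$. Otherwise, rounding $t$ gives a binary string different from the stored one, and the middle term bounds the rounding error.

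Apply (5) to $g=2^{Q+1}g'-\sigma(o)$. The resulting network realizes $\xi$, with at most $5r+2\le d$ hidden units and norms at most $B$.

The better of the two constructions shatters at least $cN_1$ examples. Lemma 3.2 completes the proof of Theorem 4.3. ∎

### B.4 Proof of Corollary 4.5

Run the constructions with a norm bound so large that $N_1=d^2(m+d)$, and apply Lemma 3.2. A clean input has $\operatorname{dist}\ge1/2$, so (5) gives $f\ge1$ there. Both constructions have $\|\mathbf q\|_2\le1$. Scaling $\mathbf W_V$ and $\mathbf w$ to unit norm changes no signs. ∎

## Appendix C: Proof of Theorem 4.7

The upper bounds follow from (3), and from (4) with $K=md$ and $K=0$.

For the lower bound, put $h=\lfloor(L+1)/3\rfloor$ and $r=\lfloor d/C_0\rfloor$, where $C_0$ is a large absolute constant. Choose integers $1\le s\le r$ and $1\le m'\le m-1$ such that

$$c\min\{md,\log B\}\le sm'\le\tfrac1{100}\log_2B.$$

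This is achieved by taking first $s$ and then $m'$ as large as the upper limits allow. Let $Q=hsm'$. We store $Q$ bits in each entry of $h$ tables of size $r\times r$, and shatter $hr^2Q\ge cN_L$ examples.

**Step 1: Encoding.** For $v\in[0,1]$, put

$$v^{(1)}=v,\qquad v^{(l+1)}=|2v^{(l)}-1|,\qquad\chi(v)=\min\big\{|v^{(h)}-\tfrac14|,\,|v^{(h)}-\tfrac34|\big\}.$$

Let $\mathcal V$ be the set of odd multiples of $2^{-h-1}$ in $[0,1]$. The map $v\mapsto v^{(h)}$ sends each dyadic interval of length $2^{1-h}$ affinely onto $[0,1]$. Hence $\chi(v)$ is $2^{h-1}$ times the distance from $v$ to $\mathcal V$.

For $v\in\mathcal V$ and $l\in[h]$, we have $|v^{(l)}-\frac12|\ge2^{-h-1}$. Call $\mathbb 1\{v^{(l)}>\frac12\}$ the $l$-th digit of $v$. Inverting the folds one at a time shows that the digits give a bijection $\mathcal V\to\{0,1\}^h$.

For an array $\mathbf v=(v_{ji})$ in $[0,1]$, with $0\le j<m'$ and $i\in[s]$, define

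$$\Phi(\mathbf v)=\sum_{j,i}2^{-h(sj+i)}v_{ji}\in[0,1].$$

By uniqueness of finite base-$2^h$ expansions, distinct $\mathcal V$-valued arrays have images at least $2^{-Q-h}\ge2^{-2Q}$ apart. Entry $(a,b)$ of table $\mathbf T^k$ is $\Phi(\mathbf v^{kab})$, where $\mathbf v^{kab}$ is the $\mathcal V$-valued array whose digits are the bits to be stored there.

**Step 2: Examples.** Example $(k,a,b,j,i,l)$ queries digit $l$ of $v^{kab}_{ji}$. The last $m'$ rows are *active* tokens, numbered $0,\dots,m'-1$. The other rows are *idle*. In particular, the first row is idle, and it will be the same in every example.

Each token has a position code with clean entries in $\{\pm1\}^r$. Any two codes differ in at least $r/4$ places. Such codes exist by greedy selection when $r\ge8\log m$.

The remaining coordinates are normalized as in Appendix A.2. Each token has $s$ digit coordinates $v_1,\dots,v_s$ of nominal value $0$, and the following control coordinates.

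| Coordinate | Nominal value |
|---|---|
| $o$ | $1$ |
| $\iota$ | $1$ on idle tokens, $0$ on active tokens |
| $\rho$ | $j'/m'$ on active token $j'$, $0$ on idle tokens |
| $(\mu,\tau)\in\mathbb R^s\times\mathbb R$ | $(\mathbf e_i,(l-1)/h)$ on active token $j$, $0$ elsewhere |
| $(\alpha,\beta,\tau')$ | $(\mathbf e_a,\mathbf e_b,(k-1)/h)$ on active token $0$, $0$ elsewhere |
| slack | $-\frac13$ times the sum of the other nominal control values |

Let $\pi$ be three times the slack plus the sum of the other control coordinates. It is at least the sum of the token's control offsets, and it vanishes when they do. An attack is honest if all control offsets of all tokens vanish.

**Step 3: An idealized network.** For now, let the attention matrix in blocks $1,\dots,h$ be the identity. A coordinate $x$ that is needed later is carried forward as $\sigma(x)-\sigma(-x)$.

*Blocks $1,\dots,h$.* Block $1$ computes $\pi$ and $u=\sigma(\sum_{i'}2^{-hi'}v_{i'}-\iota)$. Each token also keeps a counter $E$, initially zero. Block $l'$ adds

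$$\sum_{i'}\sigma\big(v_{i'}+\mu_{i'}-\tfrac32o-\kappa_{l'}\big),\qquad\kappa_{l'}=|h\tau-(l'-1)o|,$$

to $E$, and replaces each $v_{i'}$ by $|2v_{i'}-o|$. Here $\kappa_1=h\tau$ is linear, and each later $\kappa_{l'}$ is computed one block earlier. Block $h$ also adds, for each of its incoming digit coordinates $v$,

$$|v-\tfrac o4|-|v-\tfrac o2|+|v-\tfrac{3o}4|-\tfrac o4.$$

This is the distance from $v$ to $\{o/4,3o/4\}$.

*Blocks $h+1,\dots,2h$.* In block $h+1$, the attention score is $-Q\log2$ times the product of the query's $o$ and the key's $\rho$. All later blocks attend uniformly. Block $h+k'$ adds

$$g_{\mathbf T^{k'}}(u,\alpha,\beta,\kappa'_{k'}),\qquad\kappa'_{k'}=|h\tau'-(k'-1)\mathbf 1^T\alpha|,$$

to $E$. Again $\kappa'_1$ is linear, and the other values are computed one block earlier.

Each of these blocks has one bias-free hidden layer with $O(r)$ units. Under every attack, $o\in[1,2]$, the digit coordinates stay in $[0,o]$, and $E$ receives nonnegative increments of size $\operatorname{poly}$. So all coordinates and hidden units are bounded by $\operatorname{poly}$. Since $Q\le Lmd$, every block is $\operatorname{poly}$-Lipschitz on this range. Hence, after block $2h$, the counter $E$ of each row is $D^h$-Lipschitz in the offsets, for some $D=\operatorname{poly}$.

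**Step 4: Honest attacks.** Fix an honest attack, and let $\mathbf v$ be the array of digit offsets of the active tokens. After block $h$, the counter of a token is the sum of $\chi$ over its digit offsets. Active token $j$ has the additional term $\sigma(v_{ji}^{(l)}-\frac12)$. Idle tokens have $u=0$.

In block $h+1$, every row gives weight $p2^{-hsj'}$ to active token $j'$ and weight $p$ to each idle token, where $p\ge1/m$. From then on all rows agree. The pooled value of $u$ is $p\Phi(\mathbf v)$, the pooled address is $(p\mathbf e_a,p\mathbf e_b)$, and $\kappa'_{k'}=p|k-k'|$. By (6), the final $E$ equals $p|\Phi(\mathbf v)-T^k_{ab}|$ plus the weighted average of the counters from block $h$.

If the queried digit is $0$, choose $\mathbf v=\mathbf v^{kab}$ and give the idle tokens digit offsets in $\mathcal V$. Then $E=0$.

Suppose the queried digit is $1$. Round $\mathbf v$ to a nearest $\mathcal V$-valued array $\bar{\mathbf v}$, and let $\delta$ be the sum of $\chi$ over the entries of $\mathbf v$. Step 1 gives

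$$|\Phi(\mathbf v)-\Phi(\bar{\mathbf v})|\le\delta,\qquad|v_{ji}^{(l)}-\bar v_{ji}^{(l)}|\le\delta.$$

If $\bar{\mathbf v}\ne\mathbf v^{kab}$, then $|\Phi(\mathbf v)-T^k_{ab}|+\delta\ge2^{-2Q}$. Otherwise $\sigma(v_{ji}^{(l)}-\frac12)+\delta\ge2^{-h-1}\ge2^{-2Q}$. All pooling weights are at least $2^{-Q}/m$, so in both cases

$$E\ge2^{-3Q}/m.\tag{9}$$

**Step 5: Arbitrary attacks.** Since $o,\rho\in[0,2]$, every attention weight in block $h+1$ is at least $2^{-4Q}/m$. From then on, each row has $\pi\ge2^{-4Q}\operatorname{dist}/m$. Let the output matrix of block $2h$ form

$$G=\pi+\frac{2^{-4Q}}{mD^h}E\ \ge0.$$

If the queried digit is $0$, the attack from Step 4 gives $G=0$ in every row. If it is $1$, then (9) and the Lipschitz bound on $E$ give, for every attack and every row,

$$G\ge\frac{2^{-4Q}}{mD^h}\big(D^h\operatorname{dist}+E\big)\ge\frac{2^{-7Q}}{m^2D^h}\ge4B^{-h/2}.$$

The last inequality uses $2^Q\le B^{h/100}$ and (1).

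At least $h-1$ blocks remain. Each replaces $G$ by

$$\min\{\sqrt B\,G,o\}=o-\sigma(o-\sqrt B\,G),$$

using hidden units bounded by $2$. The readout is $\sqrt B\,G-o$. If the digit is $0$, some attack makes the readout $-1$. If the digit is $1$, the readout is at least $2$ under every attack.

**Step 6: Realization in $\mathcal F_L$.** Every block uses $O(r)$ coordinates and hidden units, which is at most $d$ when $C_0$ is large.

The tokenwise maps are positively homogeneous. We may therefore divide the first $\mathbf W_V$ by some $D'=\operatorname{poly}$, multiply all later score matrices by $D'^2$, and multiply the readout by $D'$. For large enough $D'$, every hidden row and output row of the idealized network lies in the unit ball. Both projections $\Pi$ and the repeated $\sigma$ then act as identities.

It remains to implement identity attention. In the first $h$ blocks, use $\sqrt B$ times the inner product of the attacked position codes as the score. For two different tokens with attacked codes $\mathbf c,\mathbf c'$,

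$$\langle\mathbf c,\mathbf c-\mathbf c'\rangle\ge\frac r4\cdot2(1-\epsilon)^2-\frac{3r}4\cdot2\epsilon(1+\epsilon)\ge\frac r6.$$

On the idealized inputs to these blocks, each softmax row is therefore within $2me^{-\sqrt B/6}$ of the identity row in $\ell_1$. All weight norms are at most $\sqrt B\operatorname{poly}\le B$.

Replace the idealized blocks by the true ones in the order $h,h-1,\dots,1$. At each replacement, the block receives its idealized input, and the blocks after it form a $B^{O(L)}$-Lipschitz map. By (1), the total change in the output is at most

$$LB^{O(L)}e^{-\sqrt B/6}\le\tfrac12,$$

uniformly over attacks. The true network thus has negative adversarial margin when the queried digit is $0$, and adversarial margin at least $1$ when it is $1$. So $\mathcal F_L$ robustly shatters the $hr^2Q$ examples, and Lemma 3.2 completes the proof. ∎
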